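# A Quasi-Polynomial Lower Bound for Multistage Stochastic Set Cover and a Nearly Matching Approximation Scheme

Claude

*Autonomous unpublished manuscript*

### Abstract

Shmoys and Swamy showed that 2-stage stochastic covering linear programs can be solved almost optimally from polynomially many black-box samples, and they later extended this to every fixed number of stages. We show that no such algorithm exists when the number of stages is part of the input. Let $N$ bound the numbers of stages, sets and elements, the bit length of an outcome, and the inflation of prices over the whole horizon. For every constant $\rho$, finding a $\rho$-approximate first-stage decision for multistage stochastic set cover, even a fractional one, requires $N^{\Omega(\log N/\log\log N)}$ samples. The bound is unconditional and allows adaptive sampling. Superpolynomially many samples are still needed when $\log\rho=o((\log N)^{1/3})$. Conversely, for every fixed $\epsilon>0$, we solve the linear relaxation within a factor $1+\epsilon$ using $N^{O(\log N)}$ samples and arithmetic operations. For $k$-stage multicommodity flow in directed networks, we prove that $N^{\Omega(k)}$ samples are necessary whenever $2\le k,\rho\le N^{1/30}$.

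## 1 Introduction

In stochastic optimization with recourse, a planner buys resources before the requirements are known, and may buy more later, usually at higher prices. In a $k$-stage problem the uncertainty is resolved gradually, and there are $k$ opportunities to buy. The distribution is typically far too large to list, so one assumes a *black box* that samples the future conditioned on a given past.

Shmoys and Swamy [16] proved that for $k=2$ this limited access is enough. They gave an approximation scheme for a class of linear programs (LPs) that includes stochastic set cover and multicommodity flow. Its running time is polynomial in the input size, in $1/\epsilon$, and in the factor $\lambda$ by which prices can rise. They named multistage problems as a further goal, and in [17] obtained a scheme for each fixed $k$. The degree of that polynomial grows linearly with $k$.

We ask whether the number of stages is itself a source of difficulty. Some care is needed in posing the question. If prices may double in every stage, then they may rise by $2^{k-1}$ overall, and the $\Omega(\lambda)$ sample bound of [16] is already exponential for a reason unrelated to the nesting of decisions. We therefore let $\lambda$ bound the *total* inflation, and ask for a good approximation from a number of samples polynomial in $k$, $\lambda$, and the size of the set system.

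**Our Results** The answer is negative, already for set cover, the running example of [16]. Let $N$ bound $k$, $\lambda$, the numbers of sets and elements, and the bit length of an outcome.

Our main result (Theorem 2.1) implies that every constant-factor approximation needs $N^{\Omega(\log N/\log\log N)}$ samples, and that every polylogarithmic approximation needs $N^{\Omega(\log N/(\log\log N)^3)}$. It also shows that, for each constant ratio, the degree of a polynomial sample bound for $k$ stages must grow linearly with $k$.

These bounds allow unlimited computation and fractional solutions, and the algorithm has to produce only its first-stage decision. In the hard instances, the set system and all prices are known in advance, and no price ever falls. Only the rule that determines the final scenario is unknown.

The bound for constant ratios is nearly tight. For each fixed $\epsilon>0$ and any number of stages, we compute a $(1+\epsilon)$-approximate fractional policy with $N^{O(\log N)}$ samples and operations (Theorem 5.1). A factor $O(\log\log N)$ remains between the two exponents. Rounding gives an $O(\log N)$-approximate integer policy.

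The construction has two further applications. For the capacity installation problem of [16] in directed networks, $N^{\Omega(k)}$ samples are needed for all $2\le k,\rho\le N^{1/30}$, where $\rho$ is the approximation ratio. Thus flows, unlike set cover, require exponentially many samples. If each set cover scenario may list its own $N$ elements, then the sample complexity is $N^{\Theta(\log N/\log\rho)}$ for $\log^3N\le\rho\le N^{1/30}$.

**Related Work** The closest work is that of Shmoys and Swamy [16, 17]. Gupta, Pál, Ravi and Sinha [9] treat several multistage problems by boosted sampling. Byrka and Srinivasan [4] show that multistage covering LPs can be rounded online with no loss depending on $k$, which leaves solving the LP as the obstacle.

Shapiro and Nemirovski [15] and Shapiro [14] argue that multistage programs are intractable, on the basis of sample size estimates for the sample average approximation method. These estimates do not bound the performance of arbitrary algorithms. Indeed, recursive simulation avoids exponential dependence on $k$ for optimal stopping (Chen and Goldberg [6]), for packing (Cetin, Chen and Goldberg [5]), and for convex programs (Zhang and Jaillet [19]). The guarantees in [5, 19] are additive, of order $\epsilon k$, and their cost is exponential in a power of $1/\epsilon$. We know of no earlier superpolynomial sample bound for multistage set cover with polynomial total inflation.

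Bounds of a similar shape occur in local computation. Azarmehr, Behnezhad, Ghafari and Sudan [1], building on Kuhn, Moscibroda and Wattenhofer [10], prove that non-adaptive local algorithms for vertex cover need $\Delta^{\Omega(\log\Delta/\log\log\Delta)}$ queries in graphs of degree $\Delta$. The same authors study the identification of hidden states by resampling [2]. Our bound concerns adaptive algorithms, and it is superpolynomial in the size of the entire set system.

We borrow several tools. The gadget in Section 4.1 uses min-wise sampling [3]. Its analysis follows the transcript-counting method of Patarin [13] and the decomposition of random systems due to Maurer, Pietrzak and Renner [11]. The algorithm in Section 5 uses an exponential potential with threshold phases [18, 8, 7], and is evaluated recursively on demand as in [12, 6, 5, 19].

Section 2 defines the model and states the main theorem. Section 3 outlines its proof, and Section 4 gives the details. Section 5 presents the approximation scheme, Section 6 contains the applications, and Section 7 lists open questions.

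## 2 The multistage stochastic set cover problem

We are given a ground set $U$ of $n$ elements and a family of $m$ subsets of $U$. Information evolves along a finite rooted tree whose levels are the stages $1,\dots,k$. Each internal node has a probability distribution on its children, and $p_\nu$ denotes the probability of reaching node $\nu$. At $\nu$, set $S$ can be bought at price $c_{\nu,S}>0$. Each leaf $\xi$ has a *scenario* $A_\xi\subseteq U$, which must be covered by the sets bought on the path to $\xi$.

Write $\nu\preceq\xi$ if $\nu$ lies on this path. The LP relaxation, which we assume to be feasible, is

$$
\begin{aligned}
\min\quad &\sum_{\nu}p_\nu\sum_S c_{\nu,S}\,x_{\nu,S} &&&&\text{(MSC-P)}\\
\text{s.t.}\quad &\sum_{\nu\preceq\xi}\ \sum_{S\ni e}x_{\nu,S}\ge1 &&\text{for all leaves }\xi\text{ and all }e\in A_\xi,\\
&x\ge0 .
\end{aligned}
$$

Let $OPT$ be its value, and let $O^*\ge OPT$ be the integer optimum. The *total inflation* $\lambda$ is the maximum of $c_{\nu',S}/c_{\nu,S}$ over all $S$ and all $\nu\preceq\nu'$. An instance has *size* $N$ if $k,m,n,\lambda\le N$ and the nodes are named by $N$-bit strings. Throughout, $\log$ has base 2.

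An algorithm is given $N$, the set system, and the root with its prices. To draw a *sample*, it names any node that it has seen. The black box then returns a random path from that node to a leaf, together with the names, prices and scenario on that path.

A vector is a *$\rho$-approximate first-stage decision* if it is the root vector of some feasible solution to (MSC-P) of cost at most $\rho\cdot O^*$. This is a weak requirement. Consider any randomized policy, integer or fractional, of expected cost at most $\rho\cdot O^*$. By Markov's inequality, and by averaging its later decisions, its first move is a $2\rho$-approximate first-stage decision with probability at least $\frac12$.

**Theorem 2.1** *There is a constant $\kappa>0$ such that the following holds for all sufficiently large $N$. Let $\rho\ge2$ and $k\ge5$ satisfy*
$$k\cdot\log\rho\cdot\log(\rho\log N)\le\kappa\log N.\tag{1}$$
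*Consider either of the following tasks:*

*(a) return a $\rho$-approximate first-stage decision with probability at least $\frac12$;*

*(b) return a number in $[OPT,\rho\cdot OPT]$ with probability at least $\frac23$.*

*If an algorithm performs the task on every $k$-stage instance of size $N$, using at most $Q$ samples in expectation, then $Q\ge N^{\kappa k/\log\rho}$.*

Taking $k$ as large as (1) permits gives the following.

**Corollary 2.2** *When the number of stages is part of the input, both tasks need $N^{\Omega(\log N/\log\log N)}$ samples for constant $\rho$. They need $N^{\Omega(\log N/(\log\log N)^3)}$ samples for $\rho=(\log N)^{O(1)}$, and $N^{\omega(1)}$ samples for $\log\rho=o((\log N)^{1/3})$.*

## 3 Proving the lower bound: an overview

We hide a secret $\sigma$ in the distribution so that it is hard to learn, and yet every good solution reveals it in the first stage.

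The hiding is done by a gadget placed at a node. It converts an input value into one output value for each child, and these outputs look uniformly random until a large number $B$ of them have been inspected. We stack $d$ layers of gadgets, each taking its inputs from the outputs of the layer above. The top input is $\sigma$, and only the bottom outputs affect the scenario. Each layer multiplies the cost of learning $\sigma$ by roughly $B$.

An element of the ground set consists of assertions about the layers, listed from top to bottom. It can appear in a scenario only if its bottom assertion is correct. If its top assertion is incorrect, then somewhere an incorrect assertion is followed by a correct one, and we provide a set that covers the element for this reason. A planner who knows the hidden values can buy all these sets cheaply. In contrast, the only cheap way to cover the elements whose assertions are all correct is to buy the first-stage set that names $\sigma$.

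The main difficulty is to keep the ground set small. If each layer occupies its own stage, then an element has to record the outcomes of $d$ stages, and the ground set becomes larger than the lower bound. Instead, we run *all* the layers in *every* stage, driven by a common outcome. Each layer takes as input the entire output history of the layer above. An element then records the outcomes of only a few stages, and refers to histories by short hash values.

The histories are checked by sets bought in the last stage. Apart from hash collisions, a false history helps at only one stage, namely the first at which it is false. With $4d$ stages, this is too little help to be worth its price.

## 4 Construction details and analysis

### 4.1 The gadget

Let $B\ge W\ge16$ be powers of two, and let $\mathbb F$ be the field with $q=B^4$ elements. Fix an additive subgroup $\Gamma\subseteq\mathbb F$ of size $W$ and an additive surjection $\phi:\mathbb F\to\Gamma$.

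A *point* is a pair $z=(z',z'')\in\mathbb F^2$, and a *line* is a non-vertical line in $\mathbb F^2$. There are $q^2$ lines. Each has $q$ points, and each point lies on exactly one line of each slope. For $s\in\mathbb F$ and $z\in\ell$, put
$$F(s,\ell,z)=\phi\bigl(\operatorname{slope}(\ell)+sz'\bigr).$$

A *ranking* gives each line an independent label, uniform in $[0,1]$. We describe it by the map $M$ that sends each point to the line through it with the smallest label. The *gadget with input $s$* draws a ranking once, and answers each query $z$ with $F(s,M(z),z)$.

**Lemma 4.1** *The expected number of lines in the image of $M$ is at most $q\log q$.*

**Proof :** A line with label $r$ is in the image with probability at most $\min\{1,q(1-r)^{q-1}\}$. Integrate over $r$, splitting the range at $r_0=(\ln q)/q$. The result is at most $r_0+(1-r_0)^q\le(1+\ln q)/q\le(\log q)/q$. Now sum over the $q^2$ lines. ∎

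The next lemma says that no line lets a wrong input reproduce many outputs. Call a ranking *sound* if, for all $\hat s\ne s$ and every line $\ell$, at most $4q/W$ points $z\in\ell$ satisfy
$$F(\hat s,\ell,z)=F(s,M(z),z).\tag{2}$$

**Lemma 4.2** *A ranking fails to be sound with probability at most $q^3\exp(-q/(2W))$. In particular, any $q^{2B+1}$ rankings are all sound with probability at least $0.99$.*

**Proof :** Equation (2) depends on $s$ and $\hat s$ only through $\delta=\hat s-s$. Fix $\delta\neq0$ and a line $\ell$ of slope $\alpha$. For $z\in\ell$, let $M'(z)$ be the line of smallest label through $z$ other than $\ell$. Two points of $\ell$ share no other line. Hence the slopes of the lines $M'(z)$ are independent and uniform on $\mathbb F\setminus\{\alpha\}$.

Since $M(z)\in\{\ell,M'(z)\}$, equation (2) implies
$$\phi(\delta z')=0\qquad\text{or}\qquad \phi(\operatorname{slope}M'(z))=\phi(\alpha+\delta z').$$
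Exactly $q/W$ points satisfy the first condition. The number satisfying the second is a sum of independent indicators with mean at most $q^2/(W(q-1))\le 3q/(2W)$. By the Chernoff bound, it exceeds $3q/W$ with probability at most $\exp(-q/(2W))$.

A union bound over $\delta$ and $\ell$ proves the first statement. The second follows since $q/W\ge B^3$, and $q^{2B+4}\exp(-B^3/2)<0.01$ for $B\ge16$. ∎

We now show that the gadget can be imitated exactly while rarely looking at its input.

**Lemma 4.3** *There is a randomized simulator, not initially given $s$, whose answers to adaptive queries have exactly the same distribution as those of the gadget with input $s$. It requests $s$ with probability $1/B$ at the first query, and otherwise only at the $(B+1)$st distinct query.*

**Proof :** Repeated queries receive their earlier answers, so we assume that all queries are distinct. For a transcript $\mathcal T=((z_1,a_1),\dots,(z_j,a_j))$, let $P_s(\mathcal T)$ be the probability that the gadget answers $a_i$ at $z_i$ for all $i$. We claim that
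$$P_s(\mathcal T)\ge(1-1/B)\,W^{-j}\qquad\text{for }j\le B.\tag{3}$$

For each $i$, choose a line $\ell_i$ through $z_i$ that satisfies $F(s,\ell_i,z_i)=a_i$ and contains no other queried point. There are at least $(q/W-j)^j$ ways to do so. The events "$M(z_i)=\ell_i$ for all $i$" are disjoint for different choices, and each of them produces $\mathcal T$.

Fix one choice, and condition on the labels $r_i$ of the lines $\ell_i$. The event requires every other line $\ell$ through a queried point to have label larger than $\max\{r_i:z_i\in\ell\}$. This happens with probability at least $\prod_{i:z_i\in\ell}(1-r_i)$, independently for different $\ell$. Each $z_i$ lies on $q-1$ such lines. So the event has conditional probability at least $\prod_i(1-r_i)^{q-1}$, which integrates to $q^{-j}$. Therefore
$$P_s(\mathcal T)\ge(q/W-j)^jq^{-j}\ge W^{-j}(1-j^2W/q),$$
and (3) follows from $j^2W\le B^3$.

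For $j\le B$, define $R_s(\mathcal T)$ by
$$P_s(\mathcal T)=(1-1/B)\,W^{-j}+(1/B)\,R_s(\mathcal T).\tag{4}$$
Then $R_s\ge0$ by (3), and $R_s$ equals 1 on the empty transcript. For $j<B$ and any new point $z$, we have $\sum_aR_s(\mathcal T,(z,a))=R_s(\mathcal T)$, because $P_s$ and $W^{-j}$ both satisfy this identity.

At the first query, the simulator tosses a coin that shows heads with probability $1/B$. It handles the first $B$ queries as follows. On tails, it answers uniformly at random. On heads, it requests $s$ and, given the transcript $\mathcal T$ so far, answers $a$ with probability $R_s(\mathcal T,(z,a))/R_s(\mathcal T)$. By (4), the first $B$ answers have the right distribution. If there are further queries, it obtains $s$ and answers $a$ with probability $P_s(\mathcal T,(z,a))/P_s(\mathcal T)$, which keeps the distribution exact. ∎

### 4.2 Stacking the gadgets

A *cascade* with secret $\sigma$, depth $d$ and fan-in $K$ is a sequence of random functions $g_d,\dots,g_0$. The function $g_d$ has the single value $\sigma$. For $i=d,\dots,1$,
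$$g_{i-1}(\nu,z)=F\bigl(s_i(\nu),M_{i,\nu}(z),z\bigr),\tag{5}$$
where $\nu$ ranges over a finite index set and the $M_{i,\nu}$ are independent rankings. Each input $s_i(\nu)$ is a fixed function of at most $K$ specified values of $g_i$.

**Lemma 4.4** *Suppose that an algorithm makes at most $Q'$ queries to $g_0$ in expectation, whatever the secret. Then there is a procedure with no access to $g_0,\dots,g_{d-1}$ that has the same output distribution for every $\sigma$, and that reads $\sigma$ with probability at most $Q'(2K/B)^d$.*

**Proof :** Consider an algorithm that queries only $g_{i-1}$, and does so $Z$ times. Conditioned on $g_i$, the function $g_{i-1}$ is a family of independent gadgets, one for each $\nu$. Replace them by independent simulators from Lemma 4.3. The probability of any sequence of answers is a product over the gadgets, so the distribution of the whole execution is unchanged.

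At most $Z$ simulators are started, and each tosses a fresh coin. So the coins cause at most $\mathrm E[Z]/B$ requests in expectation. At most $Z/B$ simulators receive more than $B$ queries. Each request can be served by at most $K$ queries to $g_i$.

We thus obtain an equivalent algorithm that queries only $g_i$, at most $(2K/B)\,\mathrm E[Z]$ times in expectation. Apply this for $i=1,\dots,d$, and then use Markov's inequality. ∎

### 4.3 The set cover instance

Given $N$, $\rho$ and $k$ as in Theorem 2.1, put
$$d=\lfloor (k-1)/4\rfloor,\qquad K=4d,\qquad w=\lceil\log(40\rho)\rceil .$$
Let $B$ be the largest power of two with $B^{20w}\le N$, and let $W$ be the smallest power of two with
$$W\ge160\,\rho\,dK\log N.\tag{6}$$

We have $w\le8\log\rho$, $K\le\log N$, and $\log W=O(\log(\rho\log N))$. So for small enough $\kappa$, condition (1) gives $10wK\log W\le\log N$. It follows that $\log q\ge(\log N)/(5w)-4\ge K\log W$. Since $K\geq4$, we obtain
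$$W^K\le q\qquad\text{and}\qquad 80K^3\le W\le B.\tag{7}$$

We use $K+1$ stages. Any remaining stages are appended at the end, with no new information and no change in prices.

**The tree.** A node of stage $t$ is a sequence of points $\nu=(z_1,\dots,z_{t-1})$. Its child $(\nu,z_t)$ is chosen by drawing $z_t$ uniformly from $\mathbb F^2$.

**The hidden values.** By (7), for each $t<K$ we can fix an injection $\langle\cdot\rangle:\Gamma^t\to\mathbb F$. Define a cascade with secret $\sigma\in\mathbb F$ and fan-in $K$ by (5), where $\nu=(z_1,\dots,z_{t-1})$ ranges over the internal nodes, and
$$s_d(\nu)=\sigma,\qquad s_i(\nu)=\bigl\langle g_i(z_1),\,g_i(z_1,z_2),\,\dots,\,g_i(z_1,\dots,z_{t-1})\bigr\rangle\quad(1\le i<d).$$

When a leaf $(z_1,\dots,z_K)$ is fixed, we write $u_{i,t}=g_i(z_1,\dots,z_t)$. We also write $s_{i,t}$ and $M_{i,t}$ for the input and ranking of layer $i$ at its stage-$t$ ancestor. Thus
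$$u_{i-1,t}=F\bigl(s_{i,t},M_{i,t}(z_t),z_t\bigr),\qquad\text{and}\qquad s_{i,t}=\langle u_{i,1},\dots,u_{i,t-1}\rangle\ \text{ for } i<d.$$

**The elements and scenarios.** A *claim* is a tuple
$$(t,z,r;\ a_d,b_{d-1},a_{d-1},\dots,b_1,a_1,b_0)\in\{1,\dots,K\}\times\mathbb F^2\times\mathbb F\times\Gamma^{2d}.$$
At a given leaf, the entry $a_i$ is *correct* if $a_i=\phi(r\,s_{i,t})$, and the entry $b_i$ is *correct* if $b_i=u_{i,t}$. The claim is *active* if $z=z_t$ and $b_0$ is correct. It is *true* if it is active and all its entries are correct.

The ground set $U$ consists of all $w$-tuples of claims. The scenario at a leaf consists of the tuples whose claims are all active. Note that a sample can be generated with $K$ queries to $g_0$.

**The sets.** We define three kinds of objects, and say when each *hits* a claim.

1. A *guess* $\hat\sigma\in\mathbb F$ hits the claim if $\phi(r\hat\sigma)=a_d$.
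2. A *line object* $(i,\hat t,\hat s,\ell)$ consists of a layer $1\le i\le d$, a stage $\hat t\le K$, an input $\hat s\in\mathbb F$ and a line $\ell$. It hits the claim if $t=\hat t$, $z\in\ell$, $\phi(r\hat s)\ne a_i$ and $F(\hat s,\ell,z)=b_{i-1}$.
3. A *history* $(i,h)$ consists of a layer $1\le i<d$ and a sequence $h\in\Gamma^K$. It hits the claim if $\phi(r\langle h_1,\dots,h_{t-1}\rangle)=a_i$ and $h_t\ne b_i$.

Let $\gamma=1/(dKq\log q)$. The sets and their prices are as follows.

| Set | Contains an element if | Price |
|---|---|---|
| $G_{\hat\sigma}$, for each guess | the guess hits at least one of its claims | $1$ in stage 1, then $W$ |
| A *line set*, for each line object | the object hits at least one of its claims | $\gamma$ up to stage $\hat t$, then $W$ |
| A *history set*, for each $w$-tuple of histories | the $j$th history hits its $j$th claim, for every $j$ | $d^{-w}$ in all stages |

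The set system and the prices depend neither on $\sigma$ nor on the rankings. By (6) and (7),
$$n=(Kq^3W^{2d})^w\le q^{5w},\qquad m\le q+dKq^3+(dW^K)^w\le q^{5w},\qquad\lambda=W/\gamma\le q^2 .$$
Since $q^{5w}\le N$ and node names need only $O(\log^2N)$ bits, the instance has size $N$.

### 4.4 Good solutions reveal the secret

**Lemma 4.5** *There is an integer solution of cost at most $2+Y$, where $Y\ge0$ has expectation at most 1 over the rankings.*

**Proof :** We make the following purchases.

- At the root, buy $G_\sigma$. This costs 1.
- At each node $\nu$ of each stage $t\le K$, buy the line sets $(i,t,s_i(\nu),\ell)$, for all $i$ and all $\ell$ in the image of $M_{i,\nu}$. Let $Y$ be their contribution to the objective. By Lemma 4.1, $\mathrm E[Y]\le dK\gamma q\log q=1$.
- At each leaf, buy all history sets formed from the $d-1$ actual histories $(i,(u_{i,1},\dots,u_{i,K}))$. This costs at most 1.

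Fix a leaf and an active claim. Consider the first correct entry in the list $a_d,b_{d-1},a_{d-1},\dots,a_1,b_0$. One exists, since $b_0$ is correct.

- If it is $a_d$, then the guess $\sigma$ hits the claim.
- If it is $b_{i-1}$, then $a_i$ is incorrect, so the line object $(i,t,s_{i,t},M_{i,t}(z_t))$ hits the claim.
- If it is $a_i$ with $i<d$, then $b_i$ is incorrect, so the actual history of layer $i$ hits the claim.

Now take an element of the scenario. If any of its claims falls under one of the first two cases, then it is covered by $G_\sigma$ or by a purchased line set. Otherwise each of its claims is hit by an actual history, and it is covered by a purchased history set. ∎

**Lemma 4.6** *If all rankings are sound, then every feasible solution to (MSC-P) of cost $C$ buys $G_\sigma$ at the root to an extent of at least $1-C/(40\rho)$.*

**Proof :** Draw a random leaf. Independently, draw $w$ independent uniform pairs $(t,r)$. Each pair determines one true claim, and together these claims form an element $e^*$ of the scenario. Averaging its covering constraint gives
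$$1\le\sum_\nu p_\nu\sum_Sx_{\nu,S}\Pr[e^*\in S\mid\nu].\tag{8}$$
So it suffices to show that
$$\Pr[e^*\in S\mid\nu]\le c_{\nu,S}/(40\rho)\tag{9}$$
for every pair $(\nu,S)$ other than (root, $G_\sigma$). This is trivial when the price is $W$. Three cases remain.

*A set $G_{\hat\sigma}$ with $\hat\sigma\ne\sigma$.* The guess hits a true claim only if $\phi(r(\hat\sigma-\sigma))=0$, which has probability $1/W$. So the left side of (9) is at most $w/W$. This is at most $1/(40\rho)$, by (6) and $w\le\log N$.

*A line set $(i,\hat t,\hat s,\ell)$ at a node of stage at most $\hat t$.* Condition further on the node reached in stage $\hat t$. This fixes $s_{i,\hat t}$ and $M_{i,\hat t}$, and leaves $z_{\hat t}$ uniform. If the object hits a true claim, then $\hat s\ne s_{i,\hat t}$, and $z_{\hat t}$ is a point of $\ell$ satisfying (2) for this input and ranking. By soundness and (6), the probability of this is at most $4/(Wq)\le\gamma/(40\rho)$.

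*A history set.* Condition on the leaf, so that the $w$ claims are independent. A history $(i,h)$ hits a true claim only if $h_t\ne u_{i,t}$ and
$$\phi\bigl(r(\langle h_1,\dots,h_{t-1}\rangle-s_{i,t})\bigr)=0.$$
One possibility is that $t$ is the first position at which $h$ differs from $(u_{i,1},\dots,u_{i,K})$. This has probability at most $1/K$. Otherwise the two sequences already differ before position $t$. Then $r$ is multiplied by a nonzero field element, and the equation holds with probability $1/W$. So the left side of (9) is at most
$$(1/K+1/W)^w\le(2/K)^w=2^{-w}d^{-w}\le d^{-w}/(40\rho).\qquad∎$$

**Proof of Theorem 2.1 :** There are at most $dq^{2K}\le q^{2B+1}$ rankings. Call an instance *typical* if they are all sound and $Y\le18$. By Lemma 4.2 and Markov's inequality, the instance is typical with probability at least $0.9$, for every $\sigma$. A typical instance has $O^*\le20$.

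The algorithm makes at most $KQ$ queries to $g_0$ in expectation. Let $\pi$ be the probability that the procedure of Lemma 4.4 reads $\sigma$. Until it does so, its behavior does not depend on $\sigma$. We show that $\pi\ge\frac15$ for both tasks.

For task (a), choose $\sigma$ uniformly. List the guesses $\hat\sigma$ for which the output buys $G_{\hat\sigma}$ to an extent of at least $\frac12$, and discard the list if it has more than $40\rho$ members. If the instance is typical and the algorithm succeeds, then the output extends to a solution of cost at most $20\rho$. In that case the list is kept, and by Lemma 4.6 it contains $\sigma$. So the list contains $\sigma$ with probability at least $0.45$. The probability that it contains $\sigma$ although $\sigma$ was not read is at most $40\rho/q\le\frac14$. Hence $\pi\ge\frac15$.

For task (b), raise the first-stage price of every $G_{\hat\sigma}$ with $\hat\sigma\ne0$ to $W$. If $\sigma=0$, a typical instance still has $OPT\le20$. If $\sigma=1$, then (9) holds for all pairs in a typical instance, and (8) gives $OPT\ge40\rho$. So the output is at most $20\rho$ with probability at least $0.6$ when $\sigma=0$, and with probability at most $0.4$ when $\sigma=1$. Again $\pi\ge\frac15$.

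Lemma 4.4 now yields $KQ(2K/B)^d\ge\frac15$. By (7) we have $K\le B^{1/3}/4$, and so $Q\ge B^{d/3}$. Finally, $B\ge N^{1/(40w)}$, $d\ge k/8$ and $w\le8\log\rho$. This proves the theorem for small enough $\kappa$. ∎

## 5 An approximation scheme for any number of stages

A solution to (MSC-P) can be too large to write down. We therefore compute a *policy*: a procedure that is shown the realized nodes one at a time and returns the vector $x_\nu$ for each.

**Theorem 5.1** *For instances of size $N$, there are randomized policies with the following guarantees. Each always defines a feasible solution to (MSC-P), and meets its cost bound with probability at least $1-2^{-N}$.*

*(a) For $0<\epsilon<1$, the cost is at most $(1+\epsilon)\cdot OPT$, using $(N/\epsilon)^{O(\epsilon^{-2}\log(N/\epsilon))}$ samples and arithmetic operations.*

*(b) For $2\le R\le N$, the cost is $O(R\log N/\log R)\cdot OPT$, using $N^{O(\log N/\log R)}$ samples and arithmetic operations.*

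We first describe a greedy procedure on the whole tree, and then show how to evaluate it along one path. For any $x\ge0$, leaf $\xi$ and $e\in A_\xi$, let $X_e(\xi)$ be the left side of the corresponding covering constraint. Define
$$y_e(\xi)=\exp(-X_e(\xi))\cdot\min_{S\ni e}c_{\xi,S},\qquad \Phi=\mathrm E\Bigl[\sum_{e\in A_\xi}y_e(\xi)\Bigr],$$
$$\operatorname{load}(\nu,S)=\mathrm E\Bigl[\frac1{c_{\nu,S}}\sum_{e\in A_\xi\cap S}y_e(\xi)\ \Big|\ \nu\Bigr].\tag{10}$$
Loads can only decrease as $x$ increases. Put $\tau_0=N^2$.

**Lemma 5.2** *At $x=0$, all loads are at most $\tau_0$. If all loads are at most $\tau$, then $\Phi\le\tau\cdot OPT$, and the random variable averaged in (10) lies in $[0,N\tau]$.*

**Proof :** For $e\in S$ and $\nu\preceq\xi$ we have $y_e(\xi)\le c_{\xi,S}\le\lambda c_{\nu,S}$. So all loads are at most $n\lambda\le\tau_0$.

Let $x^*$ be optimal. Multiplying its covering constraints by $p_\xi y_e(\xi)$ and summing gives
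$$\Phi\le\sum_{\nu,S}p_\nu c_{\nu,S}x^*_{\nu,S}\operatorname{load}(\nu,S)\le\tau\cdot OPT.$$
Finally, the variable in (10) equals $\operatorname{load}(\xi,S)\,c_{\xi,S}/c_{\nu,S}\le\lambda\tau$. ∎

The procedure has parameters $\epsilon\le\frac16$, $R>1$, $\theta>0$ and $J$. Let $\tau_j=\tau_0R^{-j}$ and $L=\lceil\epsilon^{-1}\ln R\rceil$. Let $T=\lceil(NR/\epsilon)^2\ln(2^{2N+1}JNL)\rceil$.

> **Sweep$(\epsilon,R,\theta,J)$**
>
> S1. Set $x\leftarrow0$.
>
> S2. For each phase $j=1,\dots,J$, visit the nodes in order of stage. At node $\nu$, for each set $S$, repeat the following at most $L$ times.
>
> - Estimate the current value of $\operatorname{load}(\nu,S)$ from $T$ fresh samples.
> - If the estimate is at most $(1-\epsilon)\tau_j$, move on to the next set. Otherwise increase $x_{\nu,S}$ by $\epsilon$.
>
> S3. Return $x/\theta$. In addition, at each leaf $\xi$, buy a cheapest set containing $e$ for every $e\in A_\xi$ with $X_e(\xi)<\theta$.

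Step S3 ensures that the output is always feasible.

**Lemma 5.3** *With probability at least $1-2^{-N}$, the output of Sweep costs at most*
$$\Bigl(\frac{1+J(R-1)}{(1-3\epsilon)\,\theta}+\tau_J\exp(\theta)\Bigr)\cdot OPT.$$

**Proof :** Call an estimate in phase $j$ *accurate* if its error is at most $\epsilon\tau_j$. As long as all estimates are accurate, every load is at most $\tau_j$ after phase $j$. Indeed, the loop for $(\nu,S)$ either stops at an estimate of at most $(1-\epsilon)\tau_j$, or multiplies a load of at most $\tau_{j-1}$ by $\exp(-\epsilon L)\le1/R$.

So if all earlier estimates are accurate, Lemma 5.2 shows that the values averaged in phase $j$ lie in $[0,NR\tau_j]$. There are at most $2^NJNL$ estimates in total. By Hoeffding's inequality and the choice of $T$, they are all accurate with probability at least $1-2^{-N}$. Assume that this happens.

An increase in phase $j$ is made only when the load exceeds $(1-2\epsilon)\tau_j$. It costs $\epsilon p_\nu c_{\nu,S}$, and it lowers $\Phi$ by
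$$(1-\exp(-\epsilon))\,p_\nu c_{\nu,S}\operatorname{load}(\nu,S)\ge(1-3\epsilon)\tau_j\cdot\epsilon p_\nu c_{\nu,S}.$$
Let $\Phi_j$ be the potential after phase $j$. By Lemma 5.2, $\Phi_j\le\tau_j\cdot OPT$ for $0\le j\le J$. Hence $(1-3\epsilon)$ times the cost of $x$ is at most
$$\sum_{j=1}^J\frac{\Phi_{j-1}-\Phi_j}{\tau_j}\le\frac{\Phi_0}{\tau_1}+\sum_{j=1}^{J-1}\Phi_j\Bigl(\frac1{\tau_{j+1}}-\frac1{\tau_j}\Bigr)\le\bigl(1+J(R-1)\bigr)\cdot OPT.$$

The additional purchase for an element $e$ in step S3 costs at most $y_e(\xi)\exp(\theta)$. So these purchases contribute at most $\Phi_J\exp(\theta)\le\tau_J\exp(\theta)\cdot OPT$. ∎

**Proof of Theorem 5.1 :** Attach an independent batch of $T$ samples to every potential estimate in step S2. The output of Sweep is a deterministic function of these batches. The policy draws a batch only when it first needs it, and then stores it.

When $\nu$ is visited in phase $j$, no proper descendant of $\nu$ has yet been visited in that phase. An estimate at $\nu$ therefore depends on only two things: the phase-$j$ purchases at $\nu$ and its ancestors, and the purchases of earlier phases on the paths from the root to the sampled leaves.

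Let $C_j$ be the work needed to compute phases $1,\dots,j$ along one path from the root. Then
$$C_j\le(1+kmLT)\bigl(C_{j-1}+\operatorname{poly}(N)\bigr).$$
Thus $C_J\le(NLT)^{O(J)}$. The computation at a realized node uses no later realized node.

For (a), take $R=1+\epsilon$, $\theta=\epsilon^{-1}\ln(\tau_0/\epsilon)$ and $J=\lceil(1+\epsilon)\theta/\ln(1+\epsilon)\rceil$. Then $\tau_J\exp(\theta)\le\epsilon$ and $(1+J\epsilon)/\theta\le2\epsilon+(1+\epsilon)^2$. Lemma 5.3 gives the ratio $1+O(\epsilon)$, and we rescale $\epsilon$.

For (b), take $\epsilon=\frac16$, $\theta=1$ and $J=\lceil\log\tau_0/\log R\rceil$. The ratio is then at most $2JR+3$. ∎

## 6 Applications

### 6.1 Integer set cover

We use the independent online rounding of Byrka and Srinivasan [4], scaled so that failures can be repaired cheaply.

**Theorem 6.1** *For instances of size $N$, there is an always feasible integer policy that uses $N^{O(\log N)}$ samples and operations. With probability at least $1-2^{-N}$ over its samples, its expected cost is $O(\log N)\cdot OPT$.*

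**Proof :** Let $x$ be given by Theorem 5.1(a) with $\epsilon=\frac12$. At node $\nu$, buy each set $S$ independently with probability $\min\{1,x_{\nu,S}\ln\tau_0\}$. An element of the scenario remains uncovered with probability at most $1/\tau_0$. In that case, buy a cheapest set containing it at the leaf. By Lemma 5.2, these repairs have expected cost at most $\Phi_0/\tau_0\le OPT$. ∎

By Corollary 2.2, the exponent here is optimal up to a factor $O((\log\log N)^3)$.

### 6.2 Multicommodity flow

Consider the $k$-stage version of the flow problem in [16, Section 6.1], on a directed network. Capacity can be bought on each arc in each stage, subject to a limit on the total for that arc. Each leaf specifies demands, which must be routed simultaneously within the installed capacities. In an instance of size $N$, the numbers of arcs and commodities take the place of $m$ and $n$. Approximation is measured against the fractional optimum.

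**Theorem 6.2** *Let $N$ be sufficiently large, and let $2\le k,\rho\le N^{1/30}$. Any algorithm that returns a $\rho$-approximate first-stage decision with probability at least $\frac12$, on all $k$-stage directed instances of size $N$, needs $N^{\Omega(k)}$ samples. This holds even with unit capacity limits, demands in $\{0,1\}$, and known nondecreasing prices.*

**Proof :** Let $d=k-1$. Let $B$ be the largest power of two with $B^{12}\le N$, and let $W$ be the smallest power of two with $W\ge160\rho d\log N$. Then $W\le B$. Put $\gamma=1/(dq\log q)$.

The tree again draws uniform points $z_1,\dots,z_d$. The root has a uniformly random value $v_0=\sigma\in\Gamma$. Along each path,
$$v_t=F\bigl(v_{t-1},M_\nu(z_t),z_t\bigr),\qquad\nu=(z_1,\dots,z_{t-1}),$$
where the rankings $M_\nu$ are independent. This is a cascade of depth $d$ and fan-in 1, in which $g_i$ gives the values $v_{d-i}$.

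The network has a source, vertices $(t,a)$ for $0\le t\le d$ and $a\in\Gamma$, and vertices $[t,a,\ell]$ for $1\le t\le d$, $a\in\Gamma$ and lines $\ell$. Its arcs all have capacity limit 1, and are of three kinds.

- A *guess arc* joins the source to each $(0,a)$. It costs 1 in stage 1, and $W$ afterwards.
- A *line arc* joins $(t-1,a)$ to each $[t,a,\ell]$. It costs $\gamma$ up to stage $t$, and $W$ afterwards.
- A *switch* joins $[t,a,\ell]$ to each $(t,b)$. It always costs $q^{-3}$.

There are at most $q^3\le N$ arcs, and $\lambda\le q^2$, so the instance has size $N$.

At a leaf, the switch from $[t,a,\ell]$ to $(t,b)$ is *open* if $z_t\in\ell$ and $F(a,\ell,z_t)=b$. The leaf places a unit demand between the ends of every switch that is not open. That switch is the only route for this demand, so it is saturated. The leaf also has a unit *main demand* from the source to $(d,v_d)$. A sample takes one query to $g_0$.

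One solution buys all switches and the guess arc to $(0,\sigma)$. At each node $\nu$ of stage $t\le d$, it also buys the line arcs to $[t,v_{t-1},\ell]$ for all $\ell$ in the image of $M_\nu$. The main demand can then follow the vertices $(t,v_t)$. The cost is at most $2+Y$, where $\mathrm E[Y]\le1$ by Lemma 4.1.

Conversely, for a given leaf, let $D$ consist of the guess arc to $(0,\sigma)$ and all line arcs to vertices $[t,a,\ell]$ with
$$a\ne v_{t-1},\qquad z_t\in\ell,\qquad F(a,\ell,z_t)=v_t.\tag{11}$$
Every path available to the main demand meets $D$, as one sees from the first vertex of the form $(t,v_t)$ that it visits. So every feasible solution installs total capacity at least 1 on $D$.

Suppose that all rankings are sound. Given any node at which a line arc costs $\gamma$, that arc belongs to $D$ with probability at most $4/(Wq)\le\gamma/(40\rho)$. Thus (8) and (9) hold with membership in $D$ in place of $e^*\in S$. Hence every solution of cost at most $20\rho$ buys at least half a unit of the guess arc to $(0,\sigma)$ at the root.

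The proof of Theorem 2.1(a) now applies, with $40\rho/W\le\frac14$ bounding the probability of a blind guess. It gives $Q(2/B)^d\ge\frac15$, and so $Q=N^{\Omega(k)}$. ∎

### 6.3 Scenarios with their own elements

Suppose that the ground set is not fixed in advance. Instead, each scenario lists at most $N$ elements, and describes each by the sets that contain it. This corresponds to a scenario-dependent covering matrix, which the general model of [16] permits. Here we can determine the exponent up to a constant factor.

**Theorem 6.3** *In this model, with the number of stages part of the input and $\log^3N\le\rho\le N^{1/30}$, the number of samples needed to find a $\rho$-approximate first-stage decision with probability at least $\frac12$ is $N^{\Theta(\log N/\log\rho)}$.*

**Proof :** Section 5 uses $n$ only as a bound on the size of a scenario. So Theorem 5.1(b) with $R=\rho^{1/3}$ gives the upper bound.

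For the lower bound, use the tree and values from Theorem 6.2 with $d=\lfloor\log N/(2\log\rho)\rfloor$. For large $N$ we have $W\le\rho^2$, and so $W^d\le N$. The sets are the guess arcs and line arcs, at the same prices.

A leaf lists one element for each sequence $(h_0,\dots,h_d)\in\Gamma^{d+1}$ with $h_d=v_d$. This element belongs to the guess arc to $(0,h_0)$, and to the line arcs that satisfy (11) with $h$ in place of $v$.

The cheap solution from Theorem 6.2 covers every such element. To see this, take the first $t$ with $h_t=v_t$. If $t=0$, the guess arc covers it, and otherwise the line arc to $[t,v_{t-1},M_\nu(z_t)]$ does. The element with $h=v$ belongs to exactly the sets in $D$. So the rest of that proof applies unchanged, and gives $Q\ge(B/2)^d/5$. ∎

## 7 Conclusions and discussion

The tractability of black-box stochastic covering established in [16, 17] does not extend to an unbounded number of stages, even when the total inflation is polynomial. For the set cover LP and any constant ratio greater than 1, the sample complexity lies between $N^{\Omega(\log N/\log\log N)}$ and $N^{O(\log N)}$. For directed multicommodity flow it is at least exponential in a power of $N$.

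We have not closed the $\log\log N$ gap in the exponent for set cover. In our construction it arises because $W$ must exceed the number of layers, so that a claim needs $\Omega(d\log d)$ bits.

Our hard instances also use polynomially large inflation, and elements that lie in many sets. They therefore leave two cases open: set cover with constant total inflation, and structured problems such as vertex cover and metric facility location. We do not know whether polynomially many samples give a constant-factor approximation for either case.
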